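# No-Regret Multiagent Planning: Convergence from a Single Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calliess and Gordon coordinate selfish planners by having them play a repeated game against agents who price shared resources. Their main result says that, under no-regret learning, the averaged plans and prices approach a product set of saddle-points, and the planners' average cost approaches the optimal social cost. We give a short, self-contained proof under the same hypotheses. The usual argument for such results bounds a duality gap, and then converts that bound into separate statements about strategies and costs. We instead treat the average cost as a third coordinate, alongside the average plan and prices, and pass to a cluster point. All conclusions can then be read from one chain of inequalities.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

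**General Terms:** Algorithms, Economics, Theory

**Keywords:** Multiagent planning, no-regret learning, saddle-points, mechanism design

## 1. INTRODUCTION

In this note, we reprove the convergence theorem behind the distributed planning mechanism of Calliess and Gordon [4]. In that mechanism, *players* choose plans that consume resources, while *adversaries* choose the resource prices. The mechanism has a **negotiation** version, which executes the average of the proposed plans, and an **online** version, which executes every plan. Theorems 3.3 and 3.4 of [4] are the guarantees for these two versions. We prove them together as Theorem 3.2 below.

The shortest earlier route known to us starts with the averaging argument of Freund and Schapire [6], in its convex-concave form [1, 10]. That argument shows that the duality gap of the averaged strategies vanishes. To reach the theorem, one must still identify the limiting cost, carry the gap bound to cluster points, and show that cluster points from different subsequences combine into saddle-points.

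We keep the averaging step and replace the rest. The idea is to hold a comparison plan $\mathbf p$ fixed while taking the limit, and to let the average cost converge along with the strategies. If $\omega$ is the social cost and $\Omega$ is the players' total cost under the mechanism, the result is

$$\omega(\text{limit plan})\ \le\ \text{limit cost}\ \le\ \Omega(\mathbf p,\text{limit prices})\ \le\ \omega(\mathbf p).$$

The two ends show that the limit plan is optimal. The second term identifies the limit cost, and the third shows that the limit prices support the optimum. The proof uses no dual optimization problem, gap function, minimax theorem, or structural result about saddle-points. Section 5 makes the comparison with earlier proofs precise.

## 2. PRELIMINARIES

An agent who plays $\mathbf x_t\in F$ against cost functions $\Gamma_t$ has *regret*

$$R(T)=\sum_{t=1}^T\Gamma_t(\mathbf x_t)-\min_{\mathbf x\in F}\sum_{t=1}^T\Gamma_t(\mathbf x).$$

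Revenues count as negative costs. The regret is *sublinear* if $R(T)\le\Delta(T)$ for some bound $\Delta(T)\in o(T)$.

A sequence *converges to a set* if its distance from the set tends to zero. Any sequence in a compact metric space converges to its set of cluster points: a subsequence staying a fixed distance away would have a cluster point of its own.

The *conjugate* of $\beta:\mathbb R\to\mathbb R$ is $\beta^*(a)=\sup_{z}[az-\beta(z)]$. As a supremum of affine functions, it is convex.

### 2.1 Model and Notation

The model is that of [4]. Player $P_i$, for $i=1,\dots,k$, chooses a plan $\mathbf p_i$ from a nonempty compact convex subset $F_{P_i}$ of a Euclidean space. The joint plan is $\mathbf p\in F_P=\prod_iF_{P_i}$. Player $P_i$ has intrinsic cost $\langle\mathbf c_i,\mathbf p_i\rangle$ and uses $\langle\mathbf l_{ji},\mathbf p_i\rangle$ units of resource $j$, for $j=1,\dots,n$.

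Resource $j$ has capacity $y_j\ge0$, so its overuse is $\nu_j(\mathbf p)=\sum_i\langle\mathbf l_{ji},\mathbf p_i\rangle-y_j$. Overuse is penalized by a continuous, convex, nondecreasing function $\beta_j:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. The *social cost* and its optimal value are

$$\omega(\mathbf p)=\sum_i\langle\mathbf c_i,\mathbf p_i\rangle+\sum_j\beta_j(\nu_j(\mathbf p)),\qquad \omega_{\rm opt}=\min_{\mathbf p\in F_P}\omega(\mathbf p).$$

As in [4], we assume that $\beta_j^*$ is finite exactly on an interval $F_{A_j}=[0,u^j]$, and is continuous there.

## 3. THE TRANSFORMED PROBLEM

We first recall the game and verify the facts about it that we need. We then prove the theorem.

### 3.1 Adversarial agents

Adversary $A_j$ chooses a price $a^j\in F_{A_j}$, and the price vector is $\mathbf a\in F_A=\prod_jF_{A_j}$. Fix weights $d_{ji}\ge0$ with $\sum_id_{ji}=1$, and put $r_j(a^j)=a^jy_j+\beta_j^*(a^j)$. The cost of $P_i$ and the revenue of $A_j$ are, respectively,

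$$\begin{aligned}
\Omega_{P_i}(\mathbf p_i,\mathbf a)&=\langle\mathbf c_i,\mathbf p_i\rangle+\sum_j\big(a^j\langle\mathbf l_{ji},\mathbf p_i\rangle-d_{ji}r_j(a^j)\big),\\
U_j(\mathbf p,a^j)&=a^j\nu_j(\mathbf p)-\beta_j^*(a^j)-\beta_j(\nu_j(\mathbf p)).
\end{aligned}$$

The players' costs add up to

$$\Omega(\mathbf p,\mathbf a)=\sum_i\langle\mathbf c_i,\mathbf p_i\rangle+\sum_j\big(a^j\nu_j(\mathbf p)-\beta_j^*(a^j)\big),$$

and the adversaries' revenues add up to $\Omega(\mathbf p,\mathbf a)-\omega(\mathbf p)$. The function $\Omega$ is continuous, affine in $\mathbf p$, and concave in $\mathbf a$. It is constructed so that

$$\max_{\mathbf a\in F_A}\Omega(\mathbf p,\mathbf a)=\omega(\mathbf p).\tag{1}$$

Indeed, $a\nu-\beta_j^*(a)\le\beta_j(\nu)$ by the definition of the conjugate. Equality holds when $a$ is the slope of a supporting line of $\beta_j$ at $\nu$. For this slope $\beta_j^*(a)$ is finite, so $a\in F_{A_j}$.

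A pair $(\tilde{\mathbf p},\tilde{\mathbf a})\in F_P\times F_A$ is a *saddle-point* if $\Omega(\tilde{\mathbf p},\mathbf a)\le\Omega(\tilde{\mathbf p},\tilde{\mathbf a})\le\Omega(\mathbf p,\tilde{\mathbf a})$ for all $\mathbf p\in F_P$ and $\mathbf a\in F_A$.

### 3.2 Learning in the repeated game

Let $\mathbf p_{(t)}$ and $\mathbf a_{(t)}$ be the choices made in round $t$. The average plan, prices and cost are

$$\bar{\mathbf p}_T=\frac1T\sum_{t=1}^T\mathbf p_{(t)},\qquad
\bar{\mathbf a}_T=\frac1T\sum_{t=1}^T\mathbf a_{(t)},\qquad
v_T=\frac1T\sum_{t=1}^T\Omega(\mathbf p_{(t)},\mathbf a_{(t)}).$$

#### 3.2.1 Synthesized agents

Calliess and Gordon state their hypothesis for two synthesized agents. Agent $P$ bears the players' total cost, and agent $A$ collects the adversaries' total revenue. The terms $\omega(\mathbf p_{(t)})$ cancel from the regret of $A$, so

$$R_P(T)=Tv_T-\min_{\mathbf p}\sum_{t=1}^T\Omega(\mathbf p,\mathbf a_{(t)}),\qquad
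R_A(T)=\max_{\mathbf a}\sum_{t=1}^T\Omega(\mathbf p_{(t)},\mathbf a)-Tv_T.\tag{2}$$

The following observation, also from [4], shows that these regrets are sublinear whenever all individual regrets are.

**Lemma 3.1.** *We have $R_P=\sum_iR_{P_i}$ and $R_A=\sum_jR_{A_j}$.*

**Proof.** In $\sum_i\Omega_{P_i}$, the variable $\mathbf p_i$ occurs only in the $i$th term. In $\sum_jU_j$, the variable $a^j$ occurs only in the $j$th term. This remains true after summing over rounds, so the best constant choices in the product sets $F_P$ and $F_A$ are found term by term. □

#### 3.2.2 Social optimality

Parts (i) and (ii) below are Theorems 3.3 and 3.4 of [4].

**Theorem 3.2.** *Suppose that $P$ and $A$ have regret bounds $\Delta_P(T),\Delta_A(T)\in o(T)$. Let $K_P$ and $K_A$ be the sets of cluster points of $(\bar{\mathbf p}_T)$ and $(\bar{\mathbf a}_T)$. Then:*

*(i) $(\bar{\mathbf p}_T,\bar{\mathbf a}_T)$ converges to the bounded set $K_P\times K_A$, and every pair in this set is a saddle-point of $\Omega$;*

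*(ii) $v_T\to\omega_{\rm opt}=\min_{\mathbf p}\max_{\mathbf a}\Omega(\mathbf p,\mathbf a)$;*

*(iii) every plan in $K_P$ is socially optimal.*

**Proof.** Since $\Omega$ is affine in the plan, the maximum in (2) equals $T\omega(\bar{\mathbf p}_T)$, by (1). Since $\Omega$ is concave in the prices, the minimum in (2) is at most $T\,\Omega(\mathbf p,\bar{\mathbf a}_T)$ for any $\mathbf p$. Hence

$$\omega(\bar{\mathbf p}_T)-\frac{\Delta_A(T)}T\ \le\ v_T\ \le\ \Omega(\mathbf p,\bar{\mathbf a}_T)+\frac{\Delta_P(T)}T\qquad\text{for all }\mathbf p\in F_P.\tag{3}$$

By continuity and (1), every cluster point $(\tilde{\mathbf p},\tilde v,\tilde{\mathbf a})$ of the triples $(\bar{\mathbf p}_T,v_T,\bar{\mathbf a}_T)$ therefore satisfies

$$\omega(\tilde{\mathbf p})\ \le\ \tilde v\ \le\ \Omega(\mathbf p,\tilde{\mathbf a})\ \le\ \omega(\mathbf p)\qquad\text{for all }\mathbf p\in F_P.\tag{4}$$

Minimizing the right end gives $\omega(\tilde{\mathbf p})=\tilde v=\omega_{\rm opt}$.

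The triples lie in a compact set. So each coordinate converges to its set of cluster points, and each of those points occurs in some cluster triple. This proves (ii) and (iii). It also shows that any $\tilde{\mathbf p}\in K_P$ and any $\tilde{\mathbf a}\in K_A$, even from different triples, satisfy

$$\Omega(\tilde{\mathbf p},\mathbf a)\ \le\ \omega(\tilde{\mathbf p})=\omega_{\rm opt}\ \le\ \Omega(\mathbf p,\tilde{\mathbf a})\qquad\text{for all }\mathbf p\in F_P,\ \mathbf a\in F_A.$$

Taking $(\mathbf p,\mathbf a)=(\tilde{\mathbf p},\tilde{\mathbf a})$ shows that the middle value is $\Omega(\tilde{\mathbf p},\tilde{\mathbf a})$, which proves (i). □

## 4. DESIGN GOALS

The proof of the main theorem is now complete. Although it passes to a limit, it gives up none of the usual finite-time guarantees, because these follow from (3). Put $\varepsilon_T=(\Delta_P(T)+\Delta_A(T))/T$.

**Efficiency.** Take $\mathbf p$ to be socially optimal in (3), and use $\Omega(\mathbf p,\bar{\mathbf a}_T)\le\omega_{\rm opt}\le\omega(\bar{\mathbf p}_T)$. This gives

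$$\omega(\bar{\mathbf p}_T)\le\omega_{\rm opt}+\varepsilon_T,\qquad
-\frac{\Delta_A(T)}T\le v_T-\omega_{\rm opt}\le\frac{\Delta_P(T)}T.$$

**Nash equilibrium.** Rearranging the two ends of (3) gives

$$\Big[\Omega(\bar{\mathbf p}_T,\bar{\mathbf a}_T)-\min_{\mathbf p}\Omega(\mathbf p,\bar{\mathbf a}_T)\Big]+\Big[\omega(\bar{\mathbf p}_T)-\Omega(\bar{\mathbf p}_T,\bar{\mathbf a}_T)\Big]\le\varepsilon_T.\tag{5}$$

As in Lemma 3.1, the first bracket is the sum of the players' best gains from unilateral deviation at $(\bar{\mathbf p}_T,\bar{\mathbf a}_T)$. By (1), the second is the corresponding sum for the adversaries. All these gains are nonnegative, so none exceeds $\varepsilon_T$.

**Budget balance.** The adversaries' total revenue is the negative of the second bracket in (5). It therefore lies in $[-\varepsilon_T,0]$.

**Individual rationality.** An adversary who stays out earns zero, and one who joins earns at least $-\varepsilon_T$. A player who stays out must use a plan $\mathbf q_i$ that consumes no resources, at cost $\langle\mathbf c_i,\mathbf q_i\rangle$. Since $\beta_j^*\ge-\beta_j(0)=0$, we have $r_j\ge0$, so this plan costs her no more inside the mechanism. By (5), her negotiated cost is at most $\langle\mathbf c_i,\mathbf q_i\rangle+\varepsilon_T$.

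## 5. RELATED WORK

The model, the mechanism, the theorem and the design goals are due to Calliess and Gordon [4]. They obtain the existence of a saddle-point from a minimax theorem, and defer the convergence proofs to a technical report [5]. We have not been able to consult that report, so our comparison is with the general arguments below.

The averaging step (3) is the argument of Freund and Schapire [6], adapted to this game. They used it to prove the minimax theorem, and Hazan [7] did the same for convex-concave functions. Thus it was already known that the minimax theorem need not be assumed. Passing between a convex objective and a game through an identity like (1) is also the basis of the Fenchel game of Wang, Abernethy and Levy [12].

The closest general statements are those of Abernethy et al. [1, Thm. 9] and Orabona [10, Thm. 15.12]. In our notation, they bound the duality gap $\omega(\bar{\mathbf p}_T)-g(\bar{\mathbf a}_T)$ by the sum of the average regrets, where $g(\mathbf a)=\min_{\mathbf p}\Omega(\mathbf p,\mathbf a)$ is the dual function. The table lists what is needed, after averaging, to reach Theorem 3.2. Both routes use compactness.

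| Conclusion | Through the duality gap | Here |
|---|---|---|
| Cluster points are saddle-points | Show that the gap is lower semicontinuous, and that zero gap implies a saddle-point | Read off (4), which uses only the given continuity of $\omega$ and $\Omega$ |
| They combine into a product set | Show that saddle-points are interchangeable | Read off (4): $\tilde v$ is the same for all triples |
| The average cost converges | Return to the two regret inequalities and apply weak duality | Read off (4): $\tilde v=\omega_{\rm opt}$ |

Other convergence results treat particular algorithms or other strategy spaces. Nedić and Ozdaglar [9] analyze averaged iterates of subgradient methods. Mertikopoulos and Zhou [8, Thm. 4.13] use a gap function to prove convergence of averaged play under dual averaging. Balandat et al. [2] treat empirical distributions in continuous zero-sum games that are assumed to have a value.

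Passing to a cluster point with a test point held fixed is a classical device for averaged iterations in variational inequalities; see Bruck [3] and the survey by Sorin [11]. We borrow that device. Our only addition is to apply it to the plan, cost and prices together, so that (4) yields the whole theorem.

## 6. AN EXAMPLE

Part (ii), like Theorem 3.4 of [4], concerns the players' cost $\Omega(\mathbf p_{(t)},\mathbf a_{(t)})$, which includes their payments. The informal discussion in [4] might suggest the same conclusion for the social cost $\omega(\mathbf p_{(t)})$ of the plans actually played. That statement is false, which is why we do not claim it.

Take one player and one resource, with $F_P=[0,2]$, $c=-1$, $l=y=1$ and $\beta(\nu)=\max\{0,2\nu\}$. Then $F_A=[0,2]$ and

$$\Omega(p,a)=(a-1)(p-1)-1,\qquad\omega(p)=|p-1|-1.$$

Let $a_{(t)}=1$ throughout, and let $p_{(t)}$ alternate between $0$ and $2$. Then $R_P(T)=0$ and $R_A(T)\le1$. No-regret algorithms can produce this play: each agent follows the script until the other departs from it, and then switches to Greedy Projection [13].

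As the theorem requires, $\bar p_T\to1$ and $v_T=-1=\omega_{\rm opt}$. Yet $\omega(p_{(t)})=0$ in every round, and the adversary absorbs the difference.

## 7. DISCUSSION

We have derived both convergence guarantees of [4] from one chain of inequalities, with no added hypotheses and without relying on any cited result. The earlier route was already short, and its averaging step remains in our proof. The simplification is that the dual function and the three arguments that followed averaging are replaced by a single limit.

The argument also applies to any continuous convex-concave $\Omega$ on a product of compact convex sets in Euclidean spaces, with $\omega$ defined by (1). One writes $\Omega(\bar{\mathbf p}_T,\mathbf a)$, for fixed $\mathbf a$, in place of $\omega(\bar{\mathbf p}_T)$ in (3). Taking the limit and then maximizing over $\mathbf a$ gives (4), and the rest is unchanged.
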